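# Lossless Preclustering of Imprecise Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

An imprecise point is a ball in $\mathbb R^d$ that contains an unknown location. An $(m,\alpha)$-preclustering splits $n$ such balls into at most $m$ groups so that, for every choice of locations, the groups cost at most $\alpha$ times an optimal $k$-clustering. Abam et al. introduced this notion and asked how many groups are needed for $\alpha=1$, and how $m$ depends on $\alpha$ in general. We answer both questions for $k$-median and $k$-means.

For disjoint balls, $2^{O(d)}k$ groups achieve ratio exactly $1$, regardless of $n$. If no point lies in more than $\Delta$ balls, then $2^{O(d)}\Delta k$ groups suffice, which is tight in all three parameters. One hierarchy of partitions achieves this for every $k$ and both objectives. In fixed dimension it can be computed in near-linear time.

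We also show that the trade-off has two sharp thresholds. The size can be bounded independently of $n$ if and only if $\alpha\ge1$, and in fixed dimension we determine it up to a constant factor for every $\alpha$. It can be bounded independently of both $n$ and $d$ if and only if $\alpha>\sqrt2$ for $k$-median, and $\alpha>2$ for $k$-means. At distance $\varepsilon$ above this threshold the optimal size is $k^{\Theta(1/\varepsilon)}$.

**Keywords** Computational geometry · Clustering · Imprecise points · Resource augmentation

## 1 Introduction

The $k$-median and $k$-means problems ask for $k$ centroids minimizing the sum of the distances, or of the squared distances, from the input points to their nearest centroids. When the points are known exactly and the dimension is fixed, both problems have near-linear time approximation schemes [8].

Measured or moving points are often known only to lie in given regions. A central question about such *imprecise points* is how much of a computation can be completed from the regions alone. For Delaunay triangulations, for example, preprocessing speeds up the computation on the true locations [5,16]. Abam, de Berg, Farahzad, Haji Mirsadeghi and Saghafian [1] proposed a more demanding goal for clustering: the partition itself must be fixed before the locations are revealed. In exchange, it may have more than $k$ parts. Har-Peled [13] had studied a similar exchange for the $k$-center problem on moving points.

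**Problem statement and notation** We write $z=1$ for $k$-median and $z=2$ for $k$-means. All results hold for both values. The input is a family $B=\{b_1,\dots,b_n\}$ of closed balls in $\mathbb R^d$ with centers $c_i$ and radii $r_1\ge\dots\ge r_n>0$. Its *ply* $\Delta$ is the largest number of balls with a common point. A *$B$-instance* is a sequence $P=(p_1,\dots,p_n)$ with $p_i\in b_i$. For a partition $\mathcal C$ of $B$, whose parts are called *preclusters*, let

$$\mathrm{Cost}(\mathcal C,P):=\sum_{I\in\mathcal C}\min_{y\in\mathbb R^d}\sum_{b_i\in I}|p_i-y|^z,\qquad \mathrm{Opt}(P,k):=\min_{|Q|\le k}\sum_{i}\mathrm{dist}(p_i,Q)^z .$$

The partition is an *$(m,\alpha)$-preclustering* if it has at most $m$ parts and $\mathrm{Cost}(\mathcal C,P)\le\alpha\,\mathrm{Opt}(P,k)$ for all $B$-instances $P$. We call $m$ its size and $\alpha$ its ratio. Let $f(n,d,k,\alpha)$ be the least $m$ such that every family of at most $n$ disjoint balls in $\mathbb R^d$ has an $(m,\alpha)$-preclustering.

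Abam et al. asked for the smallest size that guarantees ratio 1, and for the general trade-off between size and ratio. They also asked what happens for balls of bounded overlap. For $k$-center they obtained any constant ratio with $O(k)$ preclusters in fixed dimension.

For $k$-median and $k$-means they obtained size $pk$ and ratio $(1+2/r_d^p)^z$, where $r_d^p$ is the infimum radius of a ball meeting $p$ disjoint unit balls. This gives ratio $1+\varepsilon$ with $O(1/\varepsilon)^dk$ preclusters, but never ratio 1. In unbounded dimension this guarantee stays above $5.82$ for $k$-median and $33.9$ for $k$-means. They also showed that a sufficiently small constant ratio requires $\Omega(\log n)$ preclusters.

Ratio 1 is the delicate case. One might try to accept an error of $\varepsilon\,\mathrm{Opt}$ and cancel it with extra clusters. However, multiplying the number of centroids by a constant may save only an $O(1/\log n)$ fraction of the cost. This approach therefore gives a size that grows with $n$.

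**Our results** In Sect. 2 we prove that $2^{O(d)}\Delta k$ preclusters nevertheless give ratio 1, and that this bound is tight. Thus, for disjoint balls in fixed dimension, a constant factor in the number of clusters compensates completely for not knowing the points. The preclusterings for different $k$ can be chosen nested.

Sections 3 and 4 treat smaller and larger ratios. For $k\ge2$ we obtain the following picture.

| Ratio | Optimal size for disjoint balls | Theorems |
|---|---|---|
| $\alpha=2^{z/2}+\varepsilon$, for small $\varepsilon>0$ | $\sup_{n,d}f=k^{\Theta(1/\varepsilon)}$ | 10, 13 |
| fixed $1\le\alpha<2^{z/2}$ | $\sup_n f=2^{\Theta(d)}k$ | 1, 6 |
| $0<\alpha\le1$, for fixed $d$ | $f=\Theta\big(h+(1-\alpha)h\log(n/h)\big)$, where $h=\min\{n,k\alpha^{-d/z}\}$ | 9 |

To our knowledge, the nested version is new even for precise points. Known hierarchies use exactly $k$ clusters and lose a constant factor in cost [15]; see also [2]. Chrobak et al. [7] match the optimal $k$-median cost with $4k$ centroids, or with $O(k\log n)$ centroids in polynomial time. Their sets of centroids are nested, but the resulting partitions need not be.

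## 2 Approximation Ratio One

We first show how many preclusters are necessary. The lower bounds use two simple facts. An optimal centroid of a cluster lies in its convex hull, and $n$ points at average distance at least $t$ from their centroids cost at least $nt^z$.

**Theorem 1** *Let $k,d\ge2$.*

*(i) For every $\alpha<2^{z/2}$ there is an $\eta>0$, depending only on $\alpha$, such that some family of disjoint balls in $\mathbb R^d$ needs $\eta2^{\eta d}k$ preclusters for ratio $\alpha$.*

*(ii) There is an absolute $\eta>0$ such that, for every $\Delta\ge1$, some family of ply at most $\Delta$ needs $\eta2^{\eta d}\Delta k$ preclusters for ratio 1.*

*Proof* Let $0<\gamma\le1/10$. Hoeffding's inequality, applied to random sign vectors, gives $N=\lfloor\exp(\gamma^2(d-1)/4)\rfloor$ unit vectors $v_i\in\mathbb R^{d-1}$ with pairwise inner products at most $\gamma$. Let $e$ be the last coordinate vector of $\mathbb R^d$. In both parts we take $\lfloor k/2\rfloor$ distant copies of a gadget, with $n$ balls in total. A precluster meeting two copies is too expensive, so we consider a partition into $m\le\gamma n$ preclusters, each within one copy.

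Pair up the balls in each precluster, leaving at most one unpaired. Give each ball a vector $e_i\in\{e,-e\}$ so that paired balls receive opposite vectors.

(i) Let $\theta=(1-\gamma)/2$. The gadget consists of the balls of radius $\theta\sqrt2$ around the $v_i$. They are disjoint because $2(1-\gamma)>8\theta^2$. Put $p_i=(1-\theta)v_i+\theta e_i$. The centroids $\pm\theta e$ serve every point at distance $(1+\gamma)/2$.

Let $I$ index the paired balls of a precluster with optimal centroid $y$. We have $\sum_{i\in I}v_i\cdot y\le1+\gamma|I|$, since this holds for every point of the cluster in place of $y$. Also $\sum_{i\in I}e_i=0$. Hence

$$\sqrt2\sum_{i\in I}|p_i-y|\ \ge\ \sum_{i\in I}(v_i+e_i)\cdot(p_i-y)\ \ge\ (1-\gamma)|I|-1 .$$

Summing over the preclusters gives average distance at least $(1-3\gamma)/\sqrt2$. The ratio is therefore at least $(\sqrt2(1-3\gamma)/(1+\gamma))^z$, which exceeds $\alpha$ for small $\gamma$.

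(ii) By (i) we may assume $\Delta\ge2$. Set $\gamma=1/10$ and put $\lfloor\Delta/2\rfloor$ balls of radius $3/4$ around each $v_i$. The mean squared distance from any point to three of the $v_i$ is at least $\frac23(1-\gamma)>(3/4)^2$, so the ply is at most $\Delta$. Put $p_i=0.4v_i+0.45e_i$, which is at distance $3/4$ from $v_i$. The centroids $\pm0.45e$ serve every point at distance $0.4$. Paired points are at least $0.9$ apart, so the preclustering has average distance at least $0.45(1-\gamma)>0.4$. □

We turn to the upper bound. The idea is that $k$ optimal centroids can gain much over ours at only $O(k)$ combinations of location and scale. We give separate preclusters to a somewhat larger number of the most expensive combinations. The savings there pay for the losses elsewhere, so the error is never compared with the total cost.

A *cube* will mean a half-open dyadic cube, and $s(u)$ denotes the diameter of a cube $u$. Any two cubes are nested or disjoint. Translate $B$ so that it lies in a cube $u_0$, the *root*, whose side length is comparable to the diameter of $\bigcup B$. Comparing volumes gives two packing bounds for $t\ge1$.

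- **(P1)** At most $(10t)^d$ cubes of diameter $s$ come within distance $ts$ of a given point.
- **(P2)** At most $(t+2)^d\Delta$ balls of $B$ with radius at least $\rho$ come within distance $t\rho$ of a given point.

For (P1), use that the unit ball has volume at most $(5/\sqrt d)^d$. For (P2), replace each ball by its sub-ball of radius $\rho$ closest to the point.

For a finite set $Z$ and a cube $u$, define

$$\sigma_Z(u):=\frac{\mathrm{diam}\{x\in Z:\mathrm{dist}(x,u)\le60\,s(u)\}}{s(u)},$$

where the empty set has diameter 0. The next lemma is a weighted form of the packing argument behind well-separated pair decompositions [6].

**Lemma 2** *Summing over all cubes, $\sum_u\sigma_Z(u)\le2^{O(d)}|Z|$.*

*Proof* List $Z$ in farthest-first order $x_1,x_2,\dots$ [11]. Let $\rho_t$ be the distance from $x_t$ to its predecessors, with $\rho_1=\infty$. For each $\tau>0$, the points with $\rho_t>\tau$ form a prefix, and all of $Z$ is within distance $\tau$ of this prefix.

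Consider a cube $u$ with $D:=\sigma_Z(u)s(u)>0$, and note that $D\le121s(u)$. Take $\tau=D/4$. The two points realizing $D$ are within $D/4$ of two distinct prefix points, which are at most $3D/2$ apart. The later of these, $x_t$, satisfies $D/4<\rho_t\le3D/2$. Charge $u$ to $x_t$.

A cube charged to $x_t$ satisfies

$$s(u)\ge\rho_t/182,\qquad \mathrm{dist}(x_t,u)\le91s(u),\qquad \sigma_Z(u)\le4\rho_t/s(u).$$

By (P1) there are $2^{O(d)}$ such cubes of each diameter. Their contributions are bounded by a geometric series with sum $2^{O(d)}$. □

We say that $b_i$ *fits* a cube $u$ if $c_i\in u$ and $r_i\le s(u)$. The *weight* $w(u)$ is $s(u)^z$ times the number of balls that fit $u$. A point is *near* $u$ if its distance to $u$ is at most $5s(u)$. The following lemma applies the greedy rule of Mettu and Plaxton [17] to heavy cells like those of Frahling and Sohler [10].

**Lemma 3** *For every integer $M\ge2$ there are a number $\lambda\ge0$, a nonempty set $A$ of fewer than $M$ points, and a family $\mathcal H$ of cubes such that:*

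*(a) every cube with $\mathrm{dist}(u,A)>12s(u)$ has $w(u)\le2\lambda$;*

*(b) every cube of $\mathcal H$ has weight at least $\lambda$, and no point is near two of them;*

*(c) either $|\mathcal H|=M$, or $\lambda=0$ and $\mathcal H=\emptyset$.*

*Proof* For $\tau>0$, call a cube *heavy* if its weight exceeds $\tau$. Heavy cubes exist and have diameter at least $r_n$, so each contains a minimal heavy cube. The *scan at $\tau$* processes the minimal heavy cubes by nondecreasing diameter, placing *anchors* as it goes. It skips $u$ if some cube of the same diameter, within distance $11s(u)$ of $u$, contains an anchor. Otherwise it selects $u$ and places an anchor at a ball center in $u$.

After the scan, every heavy cube $u$ is within $12s(u)$ of an anchor. If $u$ is selected before $v$, then $\mathrm{dist}(u,v)>11s(v)-s(u)\ge10s(v)$. Hence no point is near two selected cubes.

At $\tau_0=r_n^z/2$, all cubes of positive weight are heavy. If this scan selects fewer than $M$ cubes, take its anchors as $A$, with $\lambda=0$ and $\mathcal H=\emptyset$.

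Otherwise, note that for $\tau\ge w(u_0)$ exactly one cube is selected. So there is a $\lambda=2^j\tau_0$ for which the scan at $\lambda$ selects at least $M$ cubes and the scan at $2\lambda$ selects fewer. Take $M$ cubes from the first scan as $\mathcal H$, and the anchors of the second as $A$. □

The *Whitney cubes* are the maximal cubes with $\mathrm{dist}(u,A)>12s(u)$. They partition $\mathbb R^d\setminus A$. The parent of a Whitney cube $u$ violates the condition, so

$$12s(u)<\mathrm{dist}(x,A)\le26s(u)\qquad\text{for all }x\in u.\tag{1}$$

If $q$ is near a Whitney cube $u$, then $7s(u)<\mathrm{dist}(q,A)\le31s(u)$. This leaves at most three values for $s(u)$. By (P1),

$$\text{every point is near at most }2^{O(d)}\text{ Whitney cubes.}\tag{2}$$

The algorithm has integer parameters $M\ge\max\{k,2\}$, $T$ and $S$, to be chosen later.

**PreClustering-Cubes**$(B,k)$

1. Make each of the $S$ largest balls a singleton. If no balls remain, stop.
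2. Apply Lemma 3 to the whole family $B$ to obtain $\lambda$, $A$ and $\mathcal H$.
3. Let $\mathcal F_0$ consist of the root, the cubes of $\mathcal H$, and all cubes with $\sigma_A(u)\ge1$. Other cubes with $\sigma_A(u)\ge1/2$ may also be included.
4. Let $\mathcal W$ consist of the $T$ heaviest Whitney cubes of positive weight, or all of them if there are fewer. Set $\mathcal F:=\mathcal F_0\cup\mathcal W$.
5. For $i>S$, let $v_i$ be the smallest cube of $\mathcal F$ containing $c_i$. Balls with the same $v_i$ form a precluster.

By Lemma 2, $|\mathcal F_0|\le2^{O(d)}M$. For $v\in\mathcal F$ we fix a centroid $y(v)$. If $\mathrm{dist}(v,A)\le s(v)$, it is a point of $A$ closest to $v$. Otherwise it is any point of $v$. Write $y_i:=y(v_i)$ for $i>S$. The next lemma says that $\mathcal F$ acts as an approximate Voronoi diagram, as in [3,12].

**Lemma 4** *For $i>S$ we have $|c_i-y_i|\le2\min\{s(v_i),\mathrm{dist}(c_i,A)\}$.*

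*Proof* Put $v=v_i$ and $R=|c_i-y_i|$. If $\mathrm{dist}(v,A)>s(v)$, then $R\le s(v)<\mathrm{dist}(c_i,A)$.

Otherwise $R\le s(v)+\mathrm{dist}(v,A)\le2s(v)$. Suppose that some $a\in A$ has $|c_i-a|<R/2$. Then $R<s(v)+R/2$, so $R/2<s(v)$. The cube $u\ni c_i$ with $R/4<s(u)\le R/2$ is thus smaller than $v$. The points $a,y_i\in A$ are within $4s(u)$ of $u$ and more than $s(u)$ apart. Hence $u\in\mathcal F_0$, contradicting the choice of $v$. □

Assume $n>S$. Fix a $B$-instance $P$ and a set $Q$ of at most $k$ centroids, and put $y_i:=p_i$ for $i\le S$. Define

$$\delta_i:=\mathrm{dist}(p_i,Q)^z-|p_i-y_i|^z .$$

The *gain* $G$ is the sum of the positive $\delta_i$. The *loss* $L$ is the sum of $|\delta_i|$ over the negative ones. Let $\rho=r_S$. Let $\mu$ be the smallest weight in $\mathcal W$ if $|\mathcal W|=T$, and let $\mu=0$ otherwise.

**Lemma 5** *There is an integer $C=2^{O(d)}$, depending only on $d$, such that*

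*(i) $G\ge\max\{(M-Ck)\lambda,\ (T-Ck)\mu,\ (S-C\Delta k)\rho^z\}$;*

*(ii) $L\le C\,(k\lambda+M\mu+\Delta M\rho^z)$.*

*Proof* By Lemma 4, and trivially for singletons,

$$|p_i-y_i|\le3s(u)\qquad\text{whenever $b_i$ fits }u\in\mathcal F.\tag{3}$$

(i) Suppose that no point of $Q$ is near $u\in\mathcal F$. Each ball that fits $u$ then has $\mathrm{dist}(p_i,Q)\ge4s(u)$, so $\delta_i\ge s(u)^z$ by (3). These balls contribute at least $w(u)$ to $G$.

The cubes of $\mathcal H$ are disjoint, and at most $k$ of them have a point of $Q$ near them. This gives the first bound. The same argument for $\mathcal W$, using (2), gives the second. By (P2), at most $3^d\Delta k$ of the $S$ largest balls come within distance $\rho$ of $Q$. Each of the others has $\delta_i\ge\rho^z$, which gives the third.

(ii) Only balls with $i>S$ can cause a loss. We divide them into three classes.

*Balls that fit no Whitney cube.* Either $c_i\in A$, or $r_i$ exceeds the diameter of the Whitney cube containing $c_i$. In both cases $\mathrm{dist}(c_i,A)\le26r_i$, so $|p_i-y_i|\le53r_i$ by Lemma 4. Applying (P2) at each point of $A$ shows that at most $54^d\Delta M$ of these balls have radius in $(2^{-j-1}\rho,2^{-j}\rho]$. Summing over $j\ge0$ bounds their loss by $2^{O(d)}\Delta M\rho^z$.

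*Balls that fit a cube $u\in\mathcal W$.* A loss requires a point of $Q$ near $u$. By (2) this happens for $2^{O(d)}k$ cubes. Each of them loses at most $3^zw(u)\le18\lambda$, by (3) and Lemma 3(a).

*Balls that fit a Whitney cube $u\notin\mathcal W$.* Here $w(u)\le\mu$. Whitney cubes are disjoint, so $v_i\in\mathcal F_0$. Let

$$Z:=Q\cup\{y(v):v\in\mathcal F_0\}.$$

Then $|Z|\le2^{O(d)}M$, independently of $T$.

By (1) and Lemma 4, $|p_i-y_i|\le53s(u)$. If $\delta_i<0$, then $y_i$ and the point $q\in Q$ closest to $p_i$ both lie within $54s(u)$ of $c_i$. Therefore

$$-\delta_i\le z\,(53s(u))^{z-1}|y_i-q|\le106\,s(u)^z\sigma_Z(u).$$

This class loses at most $106\,\mu\sum_u\sigma_Z(u)$, which is at most $2^{O(d)}M\mu$ by Lemma 2. □

We can now prove the main theorem. Let $\Phi$ be the diameter of $\bigcup B$ divided by $r_n$.

**Theorem 6** *Every family $B$ of $n$ balls of ply $\Delta$ in $\mathbb R^d$ has a $(2^{O(d)}\Delta k,1)$-preclustering.*

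*Moreover, there is one sequence of successively finer partitions of $B$ that contains, for every $k$, a partition with this guarantee for both $k$-median and $k$-means. The sequence can be computed deterministically in $2^{O(d)}n\log^{O(1)}(n\Phi)$ time, without knowing $\Delta$.*

*Proof* Choose $M=4Ck$, $T=4CM$ and $S=4C\Delta M$. Lemma 5 gives

$$G\ \ge\ 3C\max\{k\lambda,\ M\mu,\ \Delta M\rho^z\}\ \ge\ L .$$

Thus $\sum_i|p_i-y_i|^z\le\sum_i\mathrm{dist}(p_i,Q)^z$ for every $P$ and $Q$. The size is at most $S+T+|\mathcal F_0|=2^{O(d)}\Delta k$.

For the second claim, note that $\mathcal F$ depends on neither $S$ nor $\Delta$. We use doubling, as in [7]. Let $\mathcal G_j$ be the union of the families $\mathcal F$ for $k=1,2,4,\dots,2^j$ and both values of $z$. In the $j$-th partition the $16C^22^j$ largest balls are singletons. The other balls are grouped by the smallest cube of $\mathcal G_j$ containing their center. This partition has $2^{O(d)}2^j$ parts.

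Two centers with the same smallest cube lie in exactly the same cubes of $\mathcal G_j$. Hence the partitions are nested. For the same reason, the $j$-th partition refines the algorithm's output for every power of two $k$ with $\Delta k\le2^j$. Refinement does not increase the cost, so it suffices to round $k$ up to a power of two and take the least such $j$.

Finally, only $O(\log n)$ partitions are needed. All cubes that we inspect have one of $O(\log(d\Phi))$ diameters and lie within $60s(u)$ of a ball center. For each such cube, list the ball centers within this distance. By (P1) the lists have total length $2^{O(d)}n\log\Phi$. Stored in a dictionary, they let us compute the weights, perform the $O(\log(nd\Phi))$ scans, and identify the Whitney cubes of positive weight within the stated time. Step 3 needs diameters only up to a factor 2, which takes one pass over each list. □

*Remark 1* The centroids $y(v)$ do not depend on $P$. After preprocessing, we can therefore report $2^{O(d)}\Delta k$ centroids of cost at most $\mathrm{Opt}(P,k)$ by reading only the $2^{O(d)}\Delta k$ points in the largest balls.

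## 3 Approximation Ratios Below One

In this section $d$ is fixed, $1\le k\le n$ and $0<\alpha\le1$. Put

$$\beta:=\alpha^{1/z},\qquad h:=\min\{n,k\beta^{-d}\},\qquad H:=h+(1-\alpha)h\log(n/h).$$

We show that $\Theta(H)$ clusters are needed even for precise points, and then use Theorem 6 to attain this bound for imprecise ones. For precise points and small $\alpha$, bounds of this kind appear in Bhattacharya et al. [4]. The lower bound below refines the constructions in [1,4], and the upper bound uses the exponential grids of [14].

**Lemma 7** $f(n,d,k,\alpha)=\Omega(H)$.

*Proof* We use multisets $P$ of at most $n$ points with $\mathrm{Opt}(P,m)>\alpha\,\mathrm{Opt}(P,k)$. This strict inequality survives when the points are perturbed and enclosed in tiny disjoint balls, so it rules out an $(m,\alpha)$-preclustering.

Let $V$ be a set of $g$ points with norms in $[1,2]$, where $kg\le h$. Put $\ell=1+\lfloor\log_{17}(n/(kg))\rfloor$. For $0\le j<\ell$, place $4^{jz}$ points at each *site* of $4^{-j}V$. Let $P$ consist of $k$ distant copies of this gadget. It has at most $kg17^{\ell-1}\le n$ points, and the origins of the copies show that $\mathrm{Opt}(P,k)\le2^zkg\ell$.

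If $\beta\le1/32$, choose $V$ with pairwise distances at least $16\beta$ and with $kg=\Theta(h)$. The open balls of radius $8\beta4^{-j}$ around the sites of level $j$, over all $j$, are disjoint. If $m\le kg\ell/2$, then $m$ centroids miss at least half of these balls. They cost at least $8^z\alpha\,kg\ell/2>\alpha\,\mathrm{Opt}(P,k)$. Hence $f>kg\ell/2=\Omega(H)$.

If $\beta>1/32$, then $h=\Theta(k)$. Let $V$ be a single unit vector, so that the origins have cost $k\ell$. Add a centroid at distance $t$ from an origin. At level $j$ it saves at most $zt4^j$, and it saves nothing if $t4^j\ge2$. Its total saving is thus less than 6, which gives $\mathrm{Opt}(P,m)\ge k\ell-6m$. Hence $f\ge(1-\alpha)k\ell/6$. Any $k$ disjoint balls show that also $f\ge k$. □

**Lemma 8** *There is a $k'=O(H)$ such that $\mathrm{Opt}(P,k')\le\alpha\,\mathrm{Opt}(P,k)$ for every set $P$ of at most $n$ points.*

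*Proof* We may assume that $h<n$ and $\Lambda:=\mathrm{Opt}(P,k)>0$. Let $Q$ be optimal and let $R=(\Lambda/n)^{1/z}$.

First let $\alpha\le1/2$. At most $h$ points are farther than $Rn/h$ from $Q$, and we place centroids at all of them. For each $q\in Q$ and $0\le j\le\lceil\log_2(n/h)\rceil$, cover the ball of radius $2^jR$ around $q$ by $O(\beta^{-d})$ balls of radius $\beta2^jR/4$. Place centroids at their centers. Every $p\in P$ is now within $(\beta/2)\max\{R,\mathrm{dist}(p,Q)\}$ of a centroid. The cost is at most $2(\beta/2)^z\Lambda\le\alpha\Lambda$, and we used $O(h+h\log(n/h))=O(H)$ centroids.

Now let $\alpha>1/2$, so that $h=\Theta(k)$. The case $\alpha=1/2$ gives a set $Q'$ of size $O(h+h\log(n/h))$ and cost at most $\Lambda/2$. Add to $Q$ a uniformly random subset of $\lceil2(1-\alpha)|Q'|\rceil$ points of $Q'$. For each $p$, its closest point in $Q\cup Q'$ is present with probability at least $2(1-\alpha)$. The expected saving is therefore at least $(1-\alpha)\Lambda$. □

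Applying Theorem 6 with $k'$ in place of $k$ gives an $(O(H),\alpha)$-preclustering. Together with Lemma 7 this proves the following.

**Theorem 9** *For fixed $d$ and all $0<\alpha\le1$ we have $f(n,d,k,\alpha)=\Theta(h+(1-\alpha)h\log(n/h))$, with constants depending only on $d$. The single hierarchy of Theorem 6 attains this bound for all $k$ and $\alpha$.*

## 4 The High-Dimensional Problem

By Theorem 1, ratios below $2^{z/2}$ require a size exponential in $d$. We now show that for every larger ratio the size can be bounded by a polynomial in $k$ alone. We begin with a lower bound on its degree. All implied constants in this section are absolute.

**Theorem 10** *For $k\ge2$ and sufficiently small $\varepsilon>0$, some family of disjoint balls needs $k^{\Omega(1/\varepsilon)}$ preclusters for ratio $2^{z/2}+\varepsilon$.*

*Proof* Let $t=2\lfloor k/2\rfloor$, $J=\lfloor1/(40000\varepsilon)\rfloor$ and $\theta=1/(200J)$. For $1\le l\le J$, let $\Sigma_l$ consist of $t/2$ coordinate vectors and their negatives, using different coordinates for different $l$. Give each of the $n=t^J$ words $x\in\Sigma_1\times\dots\times\Sigma_J$ a further coordinate vector $v_x$ of its own. Its ball has center $v_x+\theta\sum_jx_j$ and radius $1/\sqrt2$. These balls are disjoint.

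Consider a partition into $m\le t^{0.4J}/2$ preclusters. At most $2^{J/2}t^{J/10}\le t^{0.6J}$ words differ from a given word in fewer than $J/10$ positions. Within each precluster, greedily pair words that differ in at least $J/10$ positions. At most $mt^{0.6J}\le n/2$ words remain. So there is a position $l$ at which at least $n/40$ pairs differ.

Pair the remaining words within their preclusters, leaving at most one per precluster. For each pair $(x,x')$ put $e_x=x_l$ and $e_{x'}=-x_l$. For unpaired words put $e_x=x_l$. Define the instance

$$p_x:=\tfrac12v_x+\tfrac12e_x+\theta\sum_jx_j .$$

The $t\le k$ centroids in $\frac12\Sigma_l$ serve every point within distance $\sqrt{1/4+J\theta^2}\le\frac12(1+\theta/100)$.

Let $I$ be the set of paired words in a precluster with optimal centroid $y$. Then $\sum_{x\in I}e_x=0$, and $\sum_{x\in I}v_x\cdot y\le1/2$ by convexity. Hence

$$\sqrt2\sum_{x\in I}|p_x-y|\ \ge\ \sum_{x\in I}(v_x+e_x)\cdot(p_x-y)\ \ge\ |I|-\tfrac12+\theta\sum_{\text{pairs in }I}(1-x_l\cdot x'_l).$$

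Each term of the last sum is nonnegative, and it is at least 1 if $x_l\ne x_l'$. The average distance is thus at least $(1+\theta/40-2m/n)/\sqrt2$. For large $J$ this is at least $(1+\theta/50)/\sqrt2$. So the ratio is at least $2^{z/2}(1+\theta/200)>2^{z/2}+\varepsilon$. □

The upper bound rests on a geometric fact: seen from any point, only a few disjoint balls per scale subtend a half-angle noticeably larger than $45^\circ$. We write $t_+=\max\{t,0\}$.

**Lemma 11** *Let $0<\varepsilon\le1/5$. For any disjoint balls with centers $c_i$ and radii $r_i\le\rho$, and any point $y$,*

$$\sum_i\big(r_i-|c_i-y|/\sqrt2\big)_+^z\ \le\ \varepsilon^z\sum_ir_i^z+8\rho^z/\varepsilon^2 .$$

*Proof* Take $y=0$. A ball with $|c_i|\ge\sqrt2(1-\varepsilon)r_i$ contributes at most $(\varepsilon r_i)^z$. Every other ball has $|c_i|^2\le2(1-\varepsilon)r_i^2$. Consider $t$ balls of the latter kind with radii in $[r,(1+\varepsilon)r]$. Each has $|c_i|^2\le3r^2$, and disjointness gives, for $i\ne j$,

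$$2c_i\cdot c_j<(r_i-r_j)^2-2\varepsilon(r_i^2+r_j^2)\le-2\varepsilon r^2 .$$

Thus $0\le|\sum c_i|^2\le3tr^2-t(t-1)\varepsilon r^2$, so $t\le4/\varepsilon$. Over all scales these balls contribute at most $(4/\varepsilon)\rho^z\sum_{j\ge0}(1+\varepsilon)^{-j}\le8\rho^z/\varepsilon^2$. □

The next lemma describes the effect of moving a centroid from the origin to a point $y$. Here $c$ stands for a ball center and $q\ne0$ for a competing centroid. Put $\xi=|c|^{z-2}c$. If $c=0$, take $\xi=0$ for $z=2$, and allow any $\xi$ of norm at most 1 for $z=1$. Call $(c,q)$ *close* if $|q|\le10|c|$ and *remote* otherwise, and define

$$(\omega,\phi,\psi):=\begin{cases}(|c|^{z-2},\ |\xi\cdot q|,\ 0)&\text{if $(c,q)$ is close,}\\ (|q|^{z-2},\ 0,\ |q|^z)&\text{if $(c,q)$ is remote.}\end{cases}$$

**Lemma 12** *There is an absolute constant $K\ge1$ such that the following hold for all $y$.*

*(i) $|c-y|^z\le|c|^z-z\,\xi\cdot y+\omega|y|^2+\psi$.*

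*(ii) If $|p-c|\le|c-y|/\sqrt2$, then*

$$2^{-z/2}|p-y|^z-|p-q|^z\ \le\ K\phi-\psi/4-\xi\cdot y-\omega\,q\cdot y+K\omega|y|^2 .$$

*Proof* (i) For $z=2$, expand the square. For $z=1$ and a close pair, use $|c-y|\le(|c-y|^2+|c|^2)/(2|c|)$. For a remote pair, use $|c-y|\le|c|-\xi\cdot y+2|y|$ and $2|y|\le|y|^2/|q|+|q|$.

(ii) Let $E$ denote the left-hand side. Both sides are homogeneous of degree $z$.

For a remote pair, scale so that $|q|=1$. Then $\omega=\psi=1$ and $|\xi|\le1$. Since $|p-y|\le0.2+2|y|$ and $|p-q|\ge0.8-|y|$, we get

$$E+\xi\cdot y+q\cdot y\le-\tfrac12+O(|y|+|y|^2)\le-\tfrac14+O(|y|^2).$$

For a close pair, scale so that $|c|=1$. Then $\xi=c$, $\omega=1$ and $|q|\le10$. The hypothesis on $p$ gives

$$|p-y|^2+\tfrac12|c-y|^2\le2(c-y)\cdot(p-y)\le2|c-y||p-q|+2(c-y)\cdot(q-y).$$

For $z=1$, bound the leftmost expression from below by $\sqrt2|p-y||c-y|$. For $z=2$, use $2|c-y||p-q|\le\frac12|c-y|^2+2|p-q|^2$. In both cases

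$$E\le F(y):=|c-y|^{z-2}(c-y)\cdot(q-y).$$

This also holds for $y=c$, with $F(c):=0$, since then $p=y$.

On $|y|\le1/2$ the second directional derivatives of $F$ are bounded by an absolute constant. Taylor's theorem gives

$$F(y)\le c\cdot q-(c+q)\cdot y+(2-z)(c\cdot q)(c\cdot y)+O(|y|^2).$$

The same bound holds for $|y|>1/2$, where every term in it is $O(|y|^2)$ in absolute value. Finally, $c\cdot q\le\phi$ and $|(c\cdot q)(c\cdot y)|\le\phi^2+|y|^2\le10\phi+|y|^2$. □

The construction clusters the ball centers ever more finely until further refinement helps little. Feldman et al. [9] used a stopping rule of this kind for coresets. Our tolerance grows with the progress already made, which is what yields the exponent $O(1/\varepsilon)$. Set

$$\kappa=(80K^2)^{-2},\quad \ell=\lceil1/\varepsilon\rceil,\quad J=\ell+\lceil2/(\kappa\varepsilon)\rceil,\quad m=(2k+1)^J,\quad S=2k+\lceil m/\varepsilon^4\rceil .$$

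**PreClustering-HighD**$(B,k,\varepsilon)$

1. Make each of the $S$ largest balls a singleton. If no balls remain, stop.
2. Let $X$ be the set of remaining centers, and put $g_j:=\mathrm{Opt}(X,(2k+1)^j)$. Choose $j\in\{\ell,\dots,J\}$ with
$$g_1(g_j-g_{j+1})\le\kappa\,(\varepsilon g_1+g_\ell-g_j)^2.\tag{4}$$
3. Group the remaining balls according to an optimal $(2k+1)^j$-clustering of $X$.

Such a $j$ exists. This is clear if $g_1=0$. Otherwise put $\tau_j=\varepsilon+(g_\ell-g_j)/g_1\in[\varepsilon,2]$. If (4) fails at $j$, then $\tau_{j+1}>\tau_j+\kappa\tau_j^2$, and so $1/\tau_j-1/\tau_{j+1}>\kappa/2$. Since $1/\tau_\ell=1/\varepsilon$, this cannot happen for all $j$ in the range.

**Theorem 13** *Let $k\ge2$ and $0<\varepsilon\le1/5$. Every family of disjoint balls, in any dimension, has a $(k^{O(1/\varepsilon)},\,2^{z/2}+\varepsilon)$-preclustering.*

*Proof* The construction has size at most $S+m=k^{O(1/\varepsilon)}$. We prove that its ratio is at most $2^{z/2}+O(\varepsilon)$, and the theorem follows by rescaling $\varepsilon$.

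Assume $n>S$, fix a $B$-instance $P$, and let $\Lambda=\mathrm{Opt}(P,k)$. Abam et al. [1, Lemmas 4 and 5] proved that disjoint balls in dimension $d\ge2$ satisfy

$$\sum_{i>2k}r_i^z\le(2/\sqrt3-1)^{-z}\Lambda\le42\Lambda.\tag{5}$$

The case $d=1$ follows by replacing the intervals by disks. In particular, $\Lambda>0$.

From now on, sums run over $i>S$. Let $a_i$ be the centroid serving $c_i$ in Step 3. Choose a set $Q$ of at most $k$ centroids that avoids all $a_i$ and has cost at most $(1+\varepsilon)\Lambda$ on $P$. Let $q_i\in Q$ be closest to $p_i$. By (5), $\sum|c_i-q_i|^z=O(\Lambda)$. Consequently

$$g_j\le g_1=O(\Lambda)\qquad\text{and}\qquad\sum|q_i-a_i|^z=O(\Lambda).\tag{6}$$

Let $\xi_i,\omega_i,\phi_i,\psi_i$ be the quantities of Lemma 12 for the pair $(c_i-a_i,\,q_i-a_i)$. Each cluster $I$ of Step 3 has an optimal centroid $a_I$. By the subgradient condition for optimality, we can choose the $\xi_i$ so that $\sum_{i\in I}\xi_i=0$. Define

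$$W_I=\sum_{i\in I}\omega_i,\qquad u_I=\frac1{W_I}\sum_{i\in I}\omega_i(q_i-a_I),$$

$$U=\sum_IW_I|u_I|^2+\sum_i\psi_i,\qquad V=\sum_i\phi_i .$$

We relate $U$ and $V$ by constructing two other clusterings of $X$.

*A clustering with more centroids.* For $\eta>0$, add the centroids $a_I\pm\eta(q-a_I)$ for all $I$ and all $q\in Q$. There are now at most $(2k+1)^{j+1}$ centroids. For each close pair, apply Lemma 12(i) with $y=\pm\eta(q_i-a_i)$, choosing the better sign. This gives $g_{j+1}\le g_j-\eta V+100\eta^2g_1$. Optimizing over $\eta$ and using (4), we obtain

$$KV\le20K\sqrt{g_1(g_j-g_{j+1})}\le\frac{\varepsilon g_1+g_\ell-g_j}{4K}.\tag{7}$$

*A clustering with fewer centroids.* We use Maurey's sampling argument [18]. For each cluster $I$, draw $\ell$ indices from $I$ independently with probabilities $\omega_i/W_I$. Move its centroid to the average $a_I+y$ of the sampled points $q_i$. At most $k^\ell$ different averages can occur. Moreover,

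$$\mathbb E\big[W_I|y|^2\big]\le W_I|u_I|^2+\frac1\ell\sum_{i\in I}\omega_i|q_i-a_I|^2\le W_I|u_I|^2+\frac{10}{\ell}\sum_{i\in I}|q_i-a_I|^z .$$

Sum Lemma 12(i) over all $i$. The linear terms cancel in each cluster, so (6) gives $g_\ell\le g_j+U+O(\varepsilon\Lambda)$. Together with (7),

$$KV-\frac{U}{4K}\le O(\varepsilon\Lambda).\tag{8}$$

*The centroids for $P$.* For $i\in I$ put $y_i:=a_I+u_I/(2K)$. Let $p_i'$ be the point closest to $p_i$ in the ball of radius $|c_i-y_i|/\sqrt2$ around $c_i$. Apply Lemma 12(ii) to $p_i'$, with $a_I$ as the origin. Within cluster $I$ the terms involving $\xi_i$ cancel, and the last two terms sum to $-W_I|u_I|^2/(4K)$. By (8),

$$2^{-z/2}\sum|p_i'-y_i|^z-\sum|p_i'-q_i|^z\ \le\ KV-\frac U{4K}\ \le\ O(\varepsilon\Lambda).\tag{9}$$

It remains to return from $p_i'$ to $p_i$. By (5) and the choice of $S$, we have $r_S^z\le42\varepsilon^4\Lambda/m$. Applying Lemma 11 to each of the at most $m$ clusters gives

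$$\sum|p_i-p_i'|^z\le42\varepsilon^z\Lambda+8m\,r_S^z/\varepsilon^2=O(\varepsilon^z\Lambda).$$

By Minkowski's inequality, $\sum|p_i'-q_i|^z\le(1+O(\varepsilon))\Lambda$. Substituting this in (9) and applying Minkowski's inequality once more gives $\sum|p_i-y_i|^z\le(2^{z/2}+O(\varepsilon))\Lambda$. □

## 5 Concluding Remarks

We have shown that $2^{O(d)}\Delta k$ preclusters match the optimal $k$-median and $k$-means cost for every placement of the points. We have also identified exactly the ratios for which the size must depend on $n$ or on $d$.

Three questions remain. First, the constants in Theorem 6 are large, and the best constant for ratio 1 is unknown even on the line. Second, the construction of Sect. 4 uses optimal clusterings, so we do not claim a polynomial running time for it. Third, Theorem 10 shows that dimension-free sizes are superlinear in $k$ just above $2^{z/2}$. It would be interesting to find the best ratio attainable with $O(k)$ preclusters in all dimensions.

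## References

1. Abam, M.A., de Berg, M., Farahzad, S., Haji Mirsadeghi, M.O., Saghafian, M.: Preclustering algorithms for imprecise points. Algorithmica **84**(6), 1467–1489 (2022)
2. Arutyunova, A., Röglin, H.: The price of hierarchical clustering. arXiv:2205.01417 (2022)
3. Arya, S., Malamatos, T.: Linear-size approximate Voronoi diagrams. In: Proc. SODA (2002)
4. Bhattacharya, A., Freund, Y., Jaiswal, R.: On the $k$-means/median cost function. arXiv:1704.05232 (2017)
5. Buchin, K., Löffler, M., Morin, P., Mulzer, W.: Preprocessing imprecise points for Delaunay triangulation: simplified and extended. Algorithmica **61**(3), 674–693 (2011)
6. Callahan, P.B., Kosaraju, S.R.: A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. J. ACM **42**(1), 67–90 (1995)
7. Chrobak, M., Kenyon, C., Noga, J., Young, N.E.: Oblivious medians via online bidding. arXiv:cs/0504103 (2005)
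8. Cohen-Addad, V., Feldmann, A.E., Saulpic, D.: Near-linear time approximation schemes for clustering in doubling metrics. J. ACM **68**(6), Article 44 (2021)
9. Feldman, D., Schmidt, M., Sohler, C.: Turning big data into tiny data: constant-size coresets for $k$-means, PCA and projective clustering. In: Proc. SODA (2013)
10. Frahling, G., Sohler, C.: Coresets in dynamic geometric data streams. In: Proc. STOC (2005)
11. Gonzalez, T.F.: Clustering to minimize the maximum intercluster distance. Theor. Comput. Sci. **38**, 293–306 (1985)
12. Har-Peled, S.: A replacement for Voronoi diagrams of near linear size. In: Proc. FOCS (2001)
13. Har-Peled, S.: Clustering motion. Discrete Comput. Geom. **31**(4), 545–565 (2004)
14. Har-Peled, S., Mazumdar, S.: On coresets for $k$-means and $k$-median clustering. In: Proc. STOC (2004)
15. Lin, G., Nagarajan, C., Rajaraman, R., Williamson, D.P.: A general approach for incremental approximation and hierarchical clustering. In: Proc. SODA (2006)
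16. Löffler, M., Snoeyink, J.: Delaunay triangulation of imprecise points in linear time after preprocessing. Comput. Geom. **43**(3), 234–242 (2010)
17. Mettu, R.R., Plaxton, C.G.: The online median problem. SIAM J. Comput. **32**(3), 816–832 (2003)
18. Pisier, G.: Remarques sur un résultat non publié de B. Maurey. In: Séminaire d'Analyse Fonctionnelle 1980–1981, École Polytechnique (1981)
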